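# Near-Exact Sensitivity Bounds for SQL Queries at Every Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SQL systems derive their noise from an upper bound on the local sensitivity of a query at distance $k$ from the true database. The known polynomial-time bounds, elastic sensitivity and residual sensitivity, can exceed the true value by large factors.

This paper presents *lifted sensitivity*. Fix a counting query with joins under SQL's bag semantics, and fix $\eta>0$. On every database and at every distance $k$, lifted sensitivity lies between the true value and $1+\eta$ times that value. It is computable in polynomial time, with an exponent independent of $k$. It can also be smoothed with no further loss, so the resulting mechanism adds noise within a factor $1+\eta$ of that given by exact smooth sensitivity.

Under Gap-ETH, the exponent must grow at least linearly in $1/\eta$, and we match this rate for large tables. For histograms we obtain the factor $2(1+\eta)$ and show that factors arbitrarily close to 1 are NP-hard to achieve.

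## 1 Introduction

One row of a database can take part in very many results of a join, so noise scaled to the global sensitivity of a join count is usually too large. Smooth sensitivity [14] adapts the noise to the data. To use it, one needs to bound $A_q^{(k)}(x)$, the largest local sensitivity of the query $q$ among databases within distance $k$ of the true database $x$.

Johnson, Near and Song [10] gave such a bound for SQL. Their main theorem states that their *elastic sensitivity* $\hat S^{(k)}(q,x)$ is at least $A_q^{(k)}(x)$. It does not limit the overestimate. Dong and Yi [7, 8] later introduced *residual sensitivity*, which is still described as the tightest efficiently computable bound for multi-way joins [16]. It too can be far from the truth. On the triangle query of [10] it can be too large by a factor of 12, and on an $m$-way join by a factor of $m(m-1)^{m-1}$.

This paper proposes a bound $L^{(k)}$, which we call *lifted sensitivity*. For every fixed $\eta>0$ it is computable in polynomial time and satisfies

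$$A_q^{(k)}(x)\;\le\; L^{(k)}(q,x)\;\le\;(1+\eta)\,A_q^{(k)}(x)\qquad\text{for all }x\text{ and all }k.$$

**Contributions.** The paper contains four results.

1. We prove the two-sided bound above for counting queries with arbitrary joins, including self joins and non-equijoins (Theorem 1).
2. For distances that are small compared with the tables, we give a closed-form bound with the same guarantee. It takes time $N^{O(1/\eta)}$ on inputs of size $N$ (Theorem 2).
3. We obtain a smooth upper bound within a factor $1+\eta$ of the smallest one. Neither this factor nor the exponent of the running time depends on the privacy parameters (Theorem 3).
4. We show that time $N^{\Omega(1/\eta)}$ is necessary under Gap-ETH, and that histograms have no approximation scheme unless P = NP (Theorems 4 and 5).

Section 2 sets out what a sensitivity bound should satisfy and reviews the existing ones. Section 3 defines lifted sensitivity and proves the main theorem. Section 4 turns it into a mechanism, Section 5 proves the lower bounds, and Section 6 covers related work.

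## 2 Requirements for a Near-Exact Sensitivity Bound

We regard the query as fixed and write $m$ for the number of occurrences of private tables in it.

**Requirements.** We ask three things of a bound $B^{(k)}(x)$.

- **Requirement 1: Soundness and tightness.** $B^{(k)}(x)$ is at least $A_q^{(k)}(x)$ and is close to it.
- **Requirement 2: The shift property.** $B^{(k)}(x)\le B^{(k+1)}(x')$ for all neighboring databases $x,x'$.
- **Requirement 3: Efficiency at every distance.** The running time is polynomial, with an exponent independent of $k$.

The shift property makes $\max_k e^{-\beta k}B^{(k)}(x)$ a $\beta$-smooth function, as privacy demands [14, 8]. It does not follow from tightness. Smoothing an arbitrary $(1+\eta)$-approximation only guarantees a $(\beta+\eta)$-smooth function, which would force $\eta$ to be of order $\beta$.

### 2.1 Existing Sensitivity Bounds

Table 1 compares the available bounds.

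**Table 1: Bounds on the local sensitivity at distance $k$ of join counts.**

| | Worst-case ratio to $A_q^{(k)}$ | Shift property | Efficient at every $k$ |
|---|---|---|---|
| Enumeration | $1$ | ✓ | |
| Elastic sensitivity [10] | unbounded | ✓ | ✓ |
| TSens [18] | $1$, for $k=0$ only | | |
| Residual sensitivity [7, 8] | at least $m(m-1)^{m-1}$ | ✓ | ✓ |
| Lifted sensitivity (this work) | $1+\eta$ | ✓ | ✓ |

**Enumeration.** Trying every database within distance $k$ takes time $N^{O(k)}$. Distances of order $1/\beta$ matter for smoothing. With $\epsilon=0.1$ and $\delta=10^{-8}$, the mechanism of [10] has $1/\beta\approx380$.

**Elastic sensitivity.** This bound multiplies the maximum frequencies of the join keys. It is very cheap, but those frequencies need not occur together in any nearby database.

**TSens.** Tao et al. compute local sensitivity exactly for queries without self joins. They do not treat positive distances.

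**Residual sensitivity.** This bound adds one term for each subset of the joined tables and maximizes each term separately. Dong and Yi show that its smoothed value is within a factor of smooth sensitivity that depends on the query and on $\beta$. Section 3.4 gives the examples behind the ratios in Table 1.

The minimum of two sound bounds with the shift property is again such a bound. Lifted sensitivity can therefore be combined with elastic or residual sensitivity so that it never exceeds them.

## 3 Lifted Sensitivity

Lifted sensitivity is the value of a linear relaxation of the search for the most sensitive nearby database. We give the notation in Section 3.2, the definition in Section 3.3, an example in Section 3.4 and the proof in Section 3.5.

### 3.1 Motivation

Maximizing over nearby databases is the same as maximizing over probability distributions on them. We keep only the low-order moments of such a distribution. Moments that are feasible for $(x,k)$ remain feasible for $(x',k+1)$, which gives the shift property exactly.

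To prove tightness we must recover a real database from feasible moments. Each change writes a new row and gives up an old one, and the two parts need different arguments. New rows can be repeated, so a short sample of them, copied many times, can stand in for all of them. An old row can be given up only once. For the old rows we use conditioning to make the choices nearly independent.

### 3.2 Background

**Databases.** A database has $n$ *slots*, divided into $T$ *blocks*. A slot of block $j$ holds either a row from a finite nonempty set $D_j$ or the symbol $\bot$ for an absent row. In a join query, a row whose join keys are `NULL` behaves as $\bot$. The sets $D_j$ are disjoint, with union $D$. Equal rows may occupy several slots. The distance $d(x,y)$ is the number of slots in which $x$ and $y$ differ, and *neighbors* are at distance 1.

This is the bounded model of [10]. With one block per private table, each changed row stays in its table. With a single block, rows may move between tables. Our results cover both cases. Section 3.7.1 treats infinite domains.

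Let $h(y)\in\mathbb N^D$ count the copies of each row in $y$. Let $e_v$ be the unit vector of row $v$, and put $e_\bot=0$. For a vector $u$, write $u_+$ for its positive part, $|u|$ for the sum of its entries, and $|u|_j$ for the sum over $D_j$. Square brackets denote indicators.

**Definition 1 (Counting query).** A counting query is a function $q(y)=F(h(y))$, where

$$F(u)=\sum_{v_1,\dots,v_m\in D}w(v_1,\dots,v_m)\,u_{v_1}\cdots u_{v_m}$$

and the rational weights $w\ge0$ are computable in polynomial time. A *histogram query* is a vector of counting queries, one per bin. Its *total* is the sum of its components.

This covers `COUNT(*)` over any combination of selections, bag projections and joins, with arbitrary predicates. It also covers sums of nonnegative expressions. Public tables are absorbed into $w$. We discard blocks that the query does not read, so $T\le m$. The input size $N$ is $n+|D|$ plus the size of the public tables. Constants in $O(\cdot)$ depend only on $m$.

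**Definition 2 (Local sensitivity at distance $k$ [14]).**

$$LS_q(y)=\max_{y':\,d(y,y')=1}\|q(y)-q(y')\|_1,\qquad A_q^{(k)}(x)=\max_{y:\,d(x,y)\le k}LS_q(y).$$

**The gain of a row.** For a counting query let $g_t(u)=F(u+e_t)-F(u)$. This polynomial has nonnegative coefficients and degree at most $m$. Let $y^{-i}$ be $y$ with slot $i$ emptied. For each value $t$ that slot $i$ can hold, put

$$\Phi_{i,t}(y)=g_t\big(h(y^{-i})\big).$$

Writing $t$ into slot $i$ changes the count by $\Phi_{i,t}(y)-\Phi_{i,y_i}(y)$. Both terms are nonnegative, so

$$LS_q(y)\le\max_{i,t}\Phi_{i,t}(y).\tag{1}$$

**Polar forms.** The *polar form* $G_t(u^1,\dots,u^m)$ is obtained from $g_t$ by replacing each monomial $u_{v_1}\cdots u_{v_b}$ with the average of $u^{a_1}_{v_1}\cdots u^{a_b}_{v_b}$ over distinct $a_1,\dots,a_b\in\{1,\dots,m\}$. It has nonnegative coefficients, is affine in each argument, and satisfies $G_t(u,\dots,u)=g_t(u)$.

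### 3.3 Definition of Lifted Sensitivity

Fix an integer $R\ge m$, which controls the accuracy, and let $r=3TR$. The relaxation is of Sherali–Adams type [17].

**Factors.** A *factor* for $(x,k)$ is a function of a database $y$ of one of two kinds: a nonnegative function of a single slot, or the function $k-d(x,y)$. Let $\mathcal C_b(x,k)$ be the cone of nonnegative combinations of products of at most $b$ factors. Then $\mathcal C_a\cdot\mathcal C_b\subseteq\mathcal C_{a+b}$. Let $\mathcal F_r$ be the linear span of the functions that depend on at most $r$ slots. It contains $\mathcal C_r(x,k)$ and every $\Phi_{i,t}$.

**Definition 3 (Pseudo-expectation).** A pseudo-expectation for $(x,k)$ is a linear map $\tilde{\mathbb E}:\mathcal F_r\to\mathbb R$ that satisfies $\tilde{\mathbb E}1=1$ and is nonnegative on $\mathcal C_r(x,k)$.

**Definition 4 (Lifted sensitivity).** For a counting query, let $\Lambda^{(k)}(q,x)$ be the maximum of $\tilde{\mathbb E}\,\Phi_{i,t}$ over all $i$, $t$ and all pseudo-expectations for $(x,k)$. Define

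$$L^{(k)}(q,x)=\begin{cases}A_q^{(k)}(x)&k\le R,\\ \Lambda^{(k)}(q,x)&k>R,\ q\text{ a counting query},\\ 2\Lambda^{(k)}(q_{\rm tot},x)&k>R,\ q\text{ a histogram query with total }q_{\rm tot}.\end{cases}$$

### 3.4 Example: Counting Triangles

The example query of [10] counts directed triangles $a\to b\to c\to a$ with $a<b<c$ in one edge table. Let $x$ be empty, with more than $k$ slots.

A new edge $t=(a,b)$ has gain $\Phi=\sum_c h_{bc}h_{ca}$, where $h=h(y^{-i})$ and the sum runs over those $c$ for which $a,b,c$ are distinct and in cyclically increasing order. The two factors of a term count different rows. It follows that $A_q^{(k)}(x)=\lfloor k^2/4\rfloor$. The recursion defining elastic sensitivity gives $3k^2+3k+1$, and so does the formula for residual sensitivity [8, Section 3.4]. Both are at least 12 times too large.

For lifted sensitivity, put $\alpha=\frac1k\sum_ch_{bc}$, with $c$ in the same range. Then $\alpha$ and $1-\alpha$ lie in $\mathcal C_1$, and $k^2\alpha(1-\alpha)-\Phi$ lies in $\mathcal C_2$. Also

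$$\alpha(1-\alpha)=\sum_{s=0}^r\frac{s(r-s)}{r(r-1)}\binom rs\alpha^s(1-\alpha)^{r-s}.$$

The functions $\binom rs\alpha^s(1-\alpha)^{r-s}$ lie in $\mathcal C_r$ and sum to 1. Hence $\Lambda^{(k)}\le\frac r{r-1}\cdot\frac{k^2}4$.

Two variations give the entries of Table 1.

- Let $x$ consist of an out-star and a disjoint in-star, each with $M$ edges. There is no path of length two, so $A_q^{(0)}(x)=0$. Elastic sensitivity is at least $M^2$.
- Join $m$ copies of an empty table on one key, and require the $a$-th copy to have `tag` $=a$. The true value is at most $(k/(m-1))^{m-1}$. Both earlier formulas give $(k+1)^m-k^m\ge mk^{m-1}$.

### 3.5 Lifted Sensitivity is a Near-Exact Bound on Local Sensitivity

We establish three lemmas before the main theorem. The first gives soundness and the shift property. The second turns a fractional vector of rows into a database. The third turns a pseudo-expectation into such a vector. In all three, $q$ is a counting query.

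**Lemma 1.** *If $d(x,y)\le k$, then $\Phi_{i,t}(y)\le\Lambda^{(k)}(q,x)$ for all $i,t$. If $x,x'$ are neighbors, then $\Lambda^{(k)}(q,x)\le\Lambda^{(k+1)}(q,x')$.*

*Proof.* Evaluation at $y$ is a pseudo-expectation, which gives the first claim. If $x$ and $x'$ differ in slot $p$, then

$$k+1-d(x',y)=\big(k-d(x,y)\big)+\big(1+[y_p\ne x_p]-[y_p\ne x'_p]\big).$$

Both summands are factors for $(x,k)$. So $\mathcal C_r(x',k+1)\subseteq\mathcal C_r(x,k)$, and every pseudo-expectation for $(x,k)$ is one for $(x',k+1)$. ∎

For the next two lemmas, fix $x$, a distance $k>R$, a slot $i$ and a row $t$ of its block. Write $A=A_q^{(k)}(x)$, $g=g_t$, $G=G_t$ and $h^0=h(x^{-i})$. Let $c_j$ be the number of slots of block $j$ other than $i$. Call block $j$

- *small* if $c_j\le R$,
- *medium* if $R<c_j\le Rk$,
- *large* if $c_j>Rk$.

A real vector $u\ge0$ is *admissible* if, for each small block $j$, its entries on $D_j$ are integers and $|u|_j\le c_j$. Its *excess* is

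$$\operatorname{ex}(u)=\frac{\big(|(u-h^0)_+|-k\big)_+}{k}+\sum_{j\text{ not small}}\frac{(|u|_j-c_j)_+}{c_j}.$$

**Lemma 2.** *Every admissible $u$ satisfies $A\ge\big(1-m\operatorname{ex}(u)-O(R^{-1/2})\big)\,g(u)$.*

*Proof.* **Integer vectors.** Call $U\in\mathbb N^D$ *feasible* if $|(U-h^0)_+|\le k-1$ and $|U|_j\le c_j$ for all $j$. Given such a $U$, empty slot $i$ of $x$ and keep $\min(U_v,h^0_v)$ copies of each row $v$. Write the remaining rows of $U$ into other slots of their blocks. There is room because $|U|_j\le c_j$. The resulting database $y$ has $d(x,y)\le k$ and $h(y)\ge U$. Filling slot $i$ with $t$ raises the count by $g(h(y))\ge g(U)$. Hence $g(U)\le A$.

**Rounding.** We may assume $\operatorname{ex}(u)\le1$. Split each $u_v$ into an *old* part $\min(u_v,h^0_v)$ and a *new* part $(u_v-h^0_v)_+$. Split each part into *tokens* of weight 1 and at most one token of fractional weight. Row $v$ then has at most $h^0_v$ old tokens.

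Select each token independently, with probability equal to its weight. Let $X_0$ count the selected new tokens, and let $X_j$ count the selected tokens of block $j$. Mark a uniformly random set of $(X_0-k+1)_+$ selected new tokens. In each block $j$ that is not small, also mark a uniformly random set of $(X_j-c_j)_+$ selected tokens. The selected, unmarked tokens *survive*, and they form a feasible vector $U$.

Condition on the selection of a given set of at most $m$ tokens. If $X$ is one of the counts above and $\mu$ is its unconditional mean, then its conditional mean is at most $\mu+m$ and its conditional variance is at most $\mu$. Thus

$$\mathbb E(X-c)_+\le(\mu-c)_++m+\sqrt\mu\qquad\text{for every }c.$$

Here $\mu\le2k$ for $X_0$, and $\mu\le2c_j$ for $X_j$. Since $k>R$, and $c_j>R$ for blocks that are not small, each token of the given set is marked with probability at most

$$\frac{\mathbb E(X_0-k+1)_+}{k}+\sum_{j\text{ not small}}\frac{\mathbb E(X_j-c_j)_+}{c_j}\le\operatorname{ex}(u)+O(R^{-1/2}).$$

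So the whole set survives with probability at least $1-m\operatorname{ex}(u)-O(R^{-1/2})$ times the product of its weights. If that factor is negative, the lemma is trivial. Otherwise expand $g(U)$ as a nonnegative combination of products of at most $m$ survival indicators. Replacing the indicators by the weights in this expansion gives $g(u)$. Repeated tokens only help, because weights are at most 1. The lemma follows from $A\ge\mathbb E\,g(U)$. ∎

**Lemma 3.** *If $R$ is large enough in terms of $m$, then every pseudo-expectation for $(x,k)$ satisfies*

$$\tilde{\mathbb E}\,\Phi_{i,t}\le\Big(1+O\big(\sqrt{\log R/R}\big)\Big)A.$$

*Proof.* We build a probability space from $\tilde{\mathbb E}$, and on it a random admissible vector with large gain and small excess.

**Step 1: The probability space.** Let $j$ be a block that is not small. Put $\kappa_j=\min(k,c_j)$, and let $\Delta_j(y)$ count the slots $p\ne i$ of the block with $y_p\ne x_p$. A *draw* from block $j$ has the following outcomes, with weights that are functions of $y$:

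- for each slot $p\ne i$ of the block and each value $v\ne x_p$, possibly $\bot$, the outcome $(p,v)$, with weight $[y_p=v]/\kappa_j$;
- $\kappa_j$ *blank* outcomes, each with weight $(\kappa_j-\Delta_j(y))/\kappa_j^2$.

The weights sum to 1 for every $y$, and they lie in $\mathcal C_1$. Indeed, $c_j-\Delta_j$ is a sum of indicators, and $k-\Delta_j$ is $k-d(x,y)$ plus a sum of indicators.

The *label* of the outcome $(p,v)$ is $p$, and each blank outcome is its own label. If $f$ is the total weight of one label, then $1/\kappa_j-f$ equals $[y_p=x_p]/\kappa_j$ or $\Delta_j/\kappa_j^2$. Hence

$$f\in\mathcal C_1\qquad\text{and}\qquad1/\kappa_j-f\in\mathcal C_1.\tag{2}$$

A *round* consists of one draw from each block that is not small. A full outcome $\omega$ consists of $3R$ rounds and an assignment $\sigma$ to the slots other than $i$ in the small blocks. Its weight $\pi_\omega(y)$ is the indicator that $y$ agrees with $\sigma$, times the product of the weights of all its draws. These functions lie in $\mathcal C_r$ and sum to 1. Therefore

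$$\Pr[\omega]=\tilde{\mathbb E}\,\pi_\omega$$

is a probability distribution. Given $\sigma$, the rounds are exchangeable. We write $\mathbb E$ for expectation under this distribution.

For round $a$, define two vectors:

- $Z_a$ is the sum of $\kappa_je_v$ over its non-blank draws $(p,v)$;
- $W_a$ is the sum of $\kappa_je_{x_p}$ over its non-blank draws $(p,v)$ from medium blocks.

Let $h^\sigma$ count the rows of $\sigma$ on the small blocks and equal $h^0$ elsewhere. Let $k_\sigma$ be the number of slots in which $\sigma$ differs from $x$.

For $1\le s\le2R$, let $I_s$ list the labels drawn from the medium blocks in round $R+s$. It determines $W_{R+s}$. For $s\ge0$, let the *history* $\mathcal H_s$ consist of $\sigma$, the first $R$ rounds, and $I_1,\dots,I_s$.

Consider a value of $\mathcal H_s$ with $s<R$ that has positive probability, and let $\pi(y)$ be its total weight. Let $\theta_j$ be the conditional probability that a later draw from block $j$ is not blank, so that $\kappa_j\theta_j=\tilde{\mathbb E}[\pi\Delta_j]/\tilde{\mathbb E}\pi$. The function

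$$\pi\cdot\Big(k-k_\sigma-\sum_j\Delta_j\Big)=\pi\cdot\big(k-d(x,y)+[y_i\ne x_i]\big)$$

lies in $\mathcal C_r$. Applying $\tilde{\mathbb E}$ gives

$$k_\sigma+\sum_{j\text{ not small}}\kappa_j\theta_j\le k.\tag{3}$$

**Step 2: A crude bound.** Fix $\sigma$ of positive probability. Let $Z^1,\dots,Z^m$ and $W^1,\dots,W^m$ be any vectors of the forms just defined. We claim that

$$\big|G(h^\sigma+Z^1-W^1,\dots,h^\sigma+Z^m-W^m)\big|\le\Gamma,\qquad\text{where }\Gamma=2(8m^2T)^mA=O(A).\tag{4}$$

The vector $b=h^\sigma+\sum_a(Z^a+W^a)$ dominates each argument entrywise in absolute value, so the left side is at most $g(b)$. Divide the entries of $b$ outside the small blocks by $\lambda=8m^2T$, and call the result $b'$. This vector is admissible. For blocks that are not small, $|b'|_j\le(c_j+2m\kappa_j)/\lambda\le c_j$. By (3),

$$|(b'-h^0)_+|\le k_\sigma+2mTk/\lambda\le k+k/(4m).$$

So $\operatorname{ex}(b')\le1/(4m)$, and Lemma 2 gives $g(b')\le2A$ for large $R$. Since $g(b)\le\lambda^mg(b')$, the claim follows. Because $G$ is affine in each argument, (4) also holds for convex combinations of such arguments.

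**Step 3: Averaging the new rows.** For a fixed $y$, take the mean of $h^\sigma+Z_a-W_{a'}$ under the weights $\pi_\omega(y)$. It equals

$$\bar u(y)=h(y^{-i})+\sum_{p\ne i\text{ in large blocks}}[y_p\ne x_p]\,e_{x_p}.$$

Since $g$ has nonnegative coefficients, $g(\bar u(y))-\Phi_{i,t}(y)$ lies in $\mathcal C_m$.

Fix $0\le s<R$ and abbreviate $W'_\ell=W_{R+s+\ell}$. The weights factor over the rounds, and $G$ is affine in each argument. So for any distinct $a_1,\dots,a_m\le R$,

$$\tilde{\mathbb E}\,\Phi_{i,t}\le\tilde{\mathbb E}\,g(\bar u)=\mathbb E\,G(h^\sigma+Z_{a_1}-W'_1,\dots,h^\sigma+Z_{a_m}-W'_m).$$

Let $\bar Z=\frac1R\sum_{a\le R}Z_a$. Averaging the last expression over all $R^m$ index tuples replaces each $Z_{a_\ell}$ by $\bar Z$. At most a fraction $m^2/(2R)$ of the tuples repeat an index. By (4),

$$\tilde{\mathbb E}\,\Phi_{i,t}\le\mathbb E\,G(h^\sigma+\bar Z-W'_1,\dots,h^\sigma+\bar Z-W'_m)+m^2\Gamma/R.\tag{5}$$

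**Step 4: Decorrelating the old rows.** Let $K$ be the product of the $\kappa_j$ over the medium blocks. Choose one label in each medium block, with weight $f_j$. By (2) and telescoping, $1/K-\prod_jf_j$ lies in $\mathcal C_T$. Multiply by the weight of a history and apply $\tilde{\mathbb E}$. This shows that for $0\le s<2R$, each value of $I_{s+1}$ has conditional probability at most $1/K$ given $\mathcal H_s$.

A medium block has $c_j+\kappa_j\le2R\kappa_j$ labels. The conditional entropies $H_s=H(I_{s+1}\mid\mathcal H_s)$ therefore satisfy

$$\log K\le H_s\le\log K+T\log(2R).$$

They are nonincreasing in $s$ by exchangeability. The sum $\sum_{s=0}^{R-1}(H_s-H_{s+m})$ telescopes to at most $mT\log(2R)$. We can thus fix $s<R$ with

$$H_s-H_{s+m}\le mT\log(2R)/R.$$

Given $\mathcal H_s$, compare the law of $(I_{s+1},\dots,I_{s+m})$ with the product of its marginals. By the chain rule, the expected Kullback–Leibler divergence is

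$$\sum_{\ell=0}^{m-1}(H_s-H_{s+\ell})\le m^2T\log(2R)/R.$$

By Pinsker's and Jensen's inequalities, the expected total variation distance is $O(\sqrt{\log R/R})$.

Put $\bar W=\mathbb E[W'_1\mid\mathcal H_s]$ and $u=h^\sigma+\bar Z-\bar W$. The history determines $h^\sigma$ and $\bar Z$. Under the product law, the conditional mean of the polar form in (5) is therefore $G(u,\dots,u)=g(u)$. Using (4) to change the law, we obtain

$$\tilde{\mathbb E}\,\Phi_{i,t}\le\mathbb E\,g(u)+O\big(\Gamma\sqrt{\log R/R}\big).\tag{6}$$

**Step 5: The excess is small.** Let $\hat\theta_j$ be the fraction of the first $R$ draws from block $j$ that are not blank. Then $|\bar Z|_j\le\kappa_j\hat\theta_j$. By (3),

$$|(u-h^0)_+|\le k_\sigma+\sum_j\kappa_j\hat\theta_j\le k+k\sum_j|\hat\theta_j-\theta_j|.$$

We now check each kind of block.

*Small blocks.* Here $u$ counts the rows of $\sigma$, so it is integral and $|u|_j\le c_j$.

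*Large blocks.* Here $u=h^0+\bar Z\ge0$, and $|u|_j\le c_j+k\le c_j(1+1/R)$.

*Medium blocks.* For a slot $p\ne i$ of the block, let $\tau_p$ be $\kappa_j$ times the conditional probability that the next draw has label $p$. Then $\tau_p\le1$ by (2), and $\sum_p\tau_p=\kappa_j\theta_j$. On this block $h^0-\bar W=\sum_p(1-\tau_p)e_{x_p}$, which is nonnegative and has total at most $c_j-\kappa_j\theta_j$. So $u\ge0$ there, and $|u|_j\le c_j+c_j|\hat\theta_j-\theta_j|$.

Thus $u$ is admissible, and $\operatorname{ex}(u)\le2\sum_j|\hat\theta_j-\theta_j|+T/R$.

Fix $j$, and let $\xi_a$ indicate that the draw from block $j$ in round $a$ is not blank. Since $s<R$, we have $\theta_j=\mathbb E[\xi_{2R+a}\mid\mathcal H_s]$ for $1\le a\le R$. The $R$ differences $\xi_a-\xi_{2R+a}$ are pairwise orthogonal, because swapping rounds $a$ and $2R+a$ negates one of them and fixes the others. Hence

$$\mathbb E|\hat\theta_j-\theta_j|\le\mathbb E\Big|\frac1R\sum_{a=1}^R(\xi_a-\xi_{2R+a})\Big|\le R^{-1/2}.$$

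It follows that $\mathbb E\operatorname{ex}(u)=O(R^{-1/2})$.

Finally, $g(u)\le\Gamma$ by (4). Lemma 2 then gives $g(u)\le A+\Gamma\big(m\operatorname{ex}(u)+O(R^{-1/2})\big)$. Take expectations, substitute in (6), and use $\Gamma=O(A)$. ∎

**Main theorem.** The three lemmas combine as follows.

**Theorem 1.** *Let $0<\eta\le1/2$. For a suitable $R=O(\eta^{-2}\log(1/\eta))$, the following hold for every database $x$ and every $k\ge0$.*

1. *For a counting query, $A_q^{(k)}(x)\le L^{(k)}(q,x)\le(1+\eta)A_q^{(k)}(x)$.*
2. *For a histogram query, $A_q^{(k)}(x)\le L^{(k)}(q,x)\le2(1+\eta)A_q^{(k)}(x)$.*
3. *For every neighbor $x'$ of $x$, $L^{(k)}(q,x)\le L^{(k+1)}(q,x')$.*
4. *The values $L^{(k)}(q,x)$ are constant for $k\ge\max(n,R+1)$. All of them can be computed deterministically in total time $N^{O(R)}$.*

*Proof.* Choose $R$ so that the factor in Lemma 3 is at most $1+\eta$. Parts 1 and 2 are trivial for $k\le R$, so in proving them we take $k>R$.

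**Counting queries.** The lower bound follows from (1) and Lemma 1. The upper bound is Lemma 3.

**Histogram queries.** Writing $t$ into slot $i$ changes the histogram by at most $\Phi_{i,t}(y)+\Phi_{i,y_i}(y)$ in $\ell_1$ norm, where the gains are those of the total. Lemma 1 gives the lower bound. The triangle inequality gives $A^{(k)}_{q_{\rm tot}}(x)\le A^{(k)}_q(x)$, so Lemma 3 gives the upper bound.

**Shift property.** For $k>R$ this is Lemma 1. For $k\le R$ we have $A_q^{(k)}(x)\le A_q^{(k+1)}(x')\le L^{(k+1)}(q,x')$.

**Running time.** For $k\le R$ we enumerate. For larger $k$, use the basis of $\mathcal F_r$ consisting of the products of at most $r$ indicators $[y_p=v]$, with distinct slots $p$ and with $v\ne\bot$. The cone $\mathcal C_r$ is generated by $N^{O(r)}$ products of indicators and copies of $k-d(x,y)$. Each can be expanded in this basis in time $N^{O(r)}$. A pseudo-expectation takes values in $[0,1]$ on the basis. So for each $(i,t)$ we solve a bounded linear program of size $N^{O(r)}$.

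For $k\ge n$, the function $k-d(x,y)=k-n+\sum_p[y_p=x_p]$ is a sum of single-slot factors. The program then no longer depends on $k$. ∎

### 3.6 Optimization for Large Tables

When $k$ is small compared with the blocks, the rows given up hardly matter. We can then avoid linear programming and reduce the exponent.

Let $q$ be a counting query. Let $\hat G_t(u^1,\dots,u^R)$ be the average of $G_t(u^{a_1},\dots,u^{a_m})$ over distinct $a_1,\dots,a_m\le R$. Put $P^{(k)}(q,x)=A_q^{(k)}(x)$ for $k\le R$, and otherwise

$$P^{(k)}(q,x)=\max_{t,v_1,\dots,v_R\in D}\hat G_t\big(h(x)+ke_{v_1},\dots,h(x)+ke_{v_R}\big).$$

This is a maximum of polynomials in $k$, whose coefficients can be computed once in time $N^{O(R)}$. Let $n_{\min}$ be the size of the smallest block.

**Theorem 2.** *The bound $P^{(k)}$ has the shift property, and*

$$\Big(1-\frac{2m^2}R-\frac{mk}{n_{\min}}\Big)P^{(k)}(q,x)\le A_q^{(k)}(x)\le P^{(k)}(q,x).$$

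*The term $mk/n_{\min}$ can be dropped if every block of $x$ has at least $k$ empty slots. In that case, or if $k\le\eta n_{\min}/(4m)$, the choice $R=\lceil8m^2/\eta\rceil$ gives ratio $1+\eta$ in time $N^{O(1/\eta)}$, for any $0<\eta\le1$.*

*Proof.* Distances $k\le R$ are handled as in Theorem 1, so let $k>R$.

**Soundness and shift property.** Let $Q_k(x)=\{u\ge0:|(u-h(x))_+|\le k\}$. Each point of this set is dominated by a convex combination of the points $h(x)+ke_v$. The form $\hat G_t$ is monotone on nonnegative vectors and affine in each argument. Hence $P^{(k)}$ is the maximum of $\hat G_t$ over all $t$ and all arguments in $Q_k(x)$.

If $d(x,y)\le k$, then $h(y^{-i})\in Q_k(x)$, so (1) gives soundness. The inclusion $Q_k(x)\subseteq Q_{k+1}(x')$ gives the shift property.

**Tightness.** We may assume that the claimed factor is positive. Then $k\le n_{\min}$ in both cases. Take maximizers $t,v_1,\dots,v_R$ and put $z=\frac kR\sum_ae_{v_a}$. The value $g_t(h(x)+z)$ is the average of $G_t$ over all $R^m$ index tuples, and every term is nonnegative. So

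$$g_t(h(x)+z)\ge\big(1-m^2/(2R)\big)P^{(k)}(q,x).$$

Reserve $k$ slots in each block. Use empty slots if every block has enough of them, and uniformly random slots otherwise. Independently, draw $k-1$ independent rows from the distribution $z/k$ and write them into reserved slots of their blocks. Empty one more reserved slot in the block of $t$. This makes at most $k$ changes. Therefore $A_q^{(k)}(x)\ge g_t(h'+Z)$, where $h'$ counts the rows in unreserved slots and $Z$ counts the drawn rows.

Any set of at most $m$ rows of $x$ avoids the reserved slots with probability at least $1-mk/n_{\min}$, and with probability 1 if empty slots were used. For any rows $t_1,\dots,t_b$ with $b\le m$, counting only distinct draws gives

$$\mathbb E[Z_{t_1}\cdots Z_{t_b}]\ge\frac{(k-1)\cdots(k-b)}{k^b}\,z_{t_1}\cdots z_{t_b}\ge\Big(1-\frac{m^2}R\Big)z_{t_1}\cdots z_{t_b}.$$

Expand $g_t(h'+Z)$ and apply these two estimates to each term. Multiplying the three loss factors proves the bound. ∎

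### 3.7 Discussion of Limitations and Extensions

#### 3.7.1 Infinite Domains

For the comparison predicates of [10], the domain need not be listed. Let attribute values range over $\mathbb Q$. The *type* of a tuple of slot values over a finite set $C\subset\mathbb Q$ records which of them are $\bot$, which tables the others belong to, and the relative order of their attribute values and the elements of $C$. For `COUNT(*)` with predicates $=,\ne,<,\le,>,\ge$, the weight $w$ depends only on the type over the set $C_0$ of query constants and public values.

**Proposition 1.** *For such queries, Theorems 1 and 2 hold with $n$ plus the size of the public data in place of $N$. The constants may also depend on the number of attributes and constants in the query.*

*Proof.* The enumeration for $k\le R$ and the maximum defining $P^{(k)}$ need only one representative of each type over $C_0$ and the values of $x$. It remains to treat $\Lambda^{(k)}$.

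Given $x$ and $t$, let $C$ contain $C_0$ and the values in $x$ and $t$. Call a function of some slots *$C$-invariant* if it depends only on their type over $C$. Redefine $\mathcal F_r$ as the span of the $C$-invariant functions of at most $r$ slots. Let $\mathcal C_r$ be generated by the functions $\varphi\cdot(k-d(x,y))^a$, where $\varphi\ge0$ is a $C$-invariant function of at most $r-a$ slots. The indicators of types of at most $r$ nonempty slots form a basis of $\mathcal F_r$. For the smallest choice of $C$, the linear program has size $N^{O(r)}$.

Its value does not change when $C$ is enlarged to a finite set $C'$. A pseudo-expectation for $C'$ restricts to one for $C$. Conversely, choose an increasing injection $\iota:\mathbb Q\to\mathbb Q$ that fixes $C$ and maps each interval of $\mathbb Q\setminus C$ into a single interval of $\mathbb Q\setminus C'$. Composition with $\iota$ turns $C'$-invariant functions into $C$-invariant functions of the same slots. It preserves nonnegativity, and it fixes $d(x,\cdot)$ and $\Phi_{i,t}$. So $f\mapsto\tilde{\mathbb E}[f\circ\iota]$ is a pseudo-expectation for $C'$ with the same objective value.

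Lemma 1 now follows by using one set $C$ for both neighbors. Order automorphisms of $\mathbb Q$ show that $t$ matters only through its type over $C_0$ and the values of $x$. Lemma 2 is unchanged for vectors of finite support.

In Lemma 3, record only the labels of all draws and the joint type over $C$ of $\sigma$ and the values drawn in the first $R$ rounds. Replace $\sigma$ and those values by a fixed representative of that type. The weight of a recorded outcome is a nonnegative $C$-invariant function of the slots involved, times the weights of the blank draws. It therefore lies in the new cone $\mathcal C_r$. Each value of $G$ in Step 3 depends only on the recorded data, so the identity there still holds. Steps 4 and 5 use only that $I_1,\dots,I_{2R}$ are exchangeable given $\mathcal H_0$, and that the labels of all rounds are exchangeable. Both facts remain true. ∎

#### 3.7.2 Unsupported Queries

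Definition 1 excludes `COUNT(DISTINCT)`, sums of signed values, and queries that compute on the result of a nested aggregate. The tightness proofs use the freedom to repeat rows. If key constraints or set semantics forbid repetition, our bounds remain sound and keep the shift property, but we do not claim that they are tight.

## 4 Differential Privacy from Lifted Sensitivity

A function $S$ is a *$\beta$-smooth upper bound* if $S\ge LS_q$ and $S(x)\le e^\beta S(x')$ for all neighbors $x,x'$. We use two results of Nissim, Raskhodnikova and Smith [14].

- The pointwise smallest such function is the smooth sensitivity $S^*_\beta(x)=\max_ke^{-\beta k}A_q^{(k)}(x)$.
- Let $q$ be real-valued, $\epsilon,\delta\in(0,1)$ and $\beta=\epsilon/(2\ln(2/\delta))$. If $S$ is a $\beta$-smooth upper bound, then releasing $q(x)+\mathrm{Lap}(2S(x)/\epsilon)$ is $(\epsilon,\delta)$-differentially private.

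### 4.1 Proof of Correctness

**Definition 5 (Lifted mechanism).** For a counting query $q$, set $\beta$ as above, compute $S(x)=\max_{k\ge0}e^{-\beta k}L^{(k)}(q,x)$, and release $q(x)+\mathrm{Lap}(2S(x)/\epsilon)$.

This is the mechanism of [10] with lifted sensitivity in place of elastic sensitivity.

**Theorem 3.** *For every $\beta>0$, the function $S$ is a $\beta$-smooth upper bound, and $S^*_\beta\le S\le(1+\eta)S^*_\beta$. In particular, the lifted mechanism is $(\epsilon,\delta)$-differentially private.*

*Proof.* Part 1 of Theorem 1 gives both inequalities, and hence $S\ge LS_q$. By part 3, for neighbors $x,x'$ and every $k$,

$$e^{-\beta k}L^{(k)}(q,x)\le e^\beta e^{-\beta(k+1)}L^{(k+1)}(q,x')\le e^\beta S(x').$$

Privacy follows from the second result quoted above. ∎

### 4.2 Efficiently Calculating $S$

By part 4 of Theorem 1, only the distances up to $\max(n,R+1)$ are needed. The same values $L^{(k)}$ serve every choice of $(\epsilon,\delta)$.

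One can also smooth $P^{(k)}$. For $k>R$ it is a maximum of polynomials of degree at most $m$ with nonnegative coefficients. As in [10, Section 4.2], $e^{-\beta k}P^{(k)}$ is therefore nonincreasing from $k^*=\max(R+1,\lceil m/\beta\rceil)$ onward. The result is always a $\beta$-smooth upper bound and takes time $N^{O(1/\eta)}$ per distance. By Theorem 2, it is at most $(1+\eta)S^*_\beta$ whenever $n_{\min}\ge4mk^*/\eta$.

## 5 Lower Bounds

We show that neither the dependence of the exponent on $\eta$ nor the extra loss for histograms can be removed entirely.

### 5.1 Dependence on the Accuracy

We use two published results.

- **Motzkin and Straus [12].** If a graph has clique number $\omega$ and $z\ge0$ is a vector on its vertices, then the sum of $z_az_b$ over ordered adjacent pairs is at most $(1-1/\omega)|z|^2$.
- **Chalermsook et al. [4, Section 5.1].** Assume the Gap Exponential Time Hypothesis (Gap-ETH). Then there is $\gamma>0$ such that, for every large enough integer $\rho$, no algorithm running in time $O_\rho(\nu^{\gamma\rho})$ distinguishes $\nu$-vertex graphs with a clique of size $2\rho$ from those with no clique of size $\rho$.

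**Theorem 4.** *Assume Gap-ETH. There are a fixed equijoin counting query $q$ and a constant $c>0$ such that, for every small enough $\eta$, no algorithm running in time $O_\eta(N^{c/\eta})$ computes a value between $A_q^{(k)}(x)$ and $(1+\eta)A_q^{(k)}(x)$ from $x$ and $k$. This holds even if every block has $k$ empty slots. The same bound holds for approximating $S^*_\beta(x)$ from $x$ and $\beta$.*

*Proof.* The query is

```sql
SELECT COUNT(*) FROM Root
JOIN Edge    ON Root.c = Edge.c
JOIN Node n1 ON Edge.a = n1.a
JOIN Node n2 ON Edge.b = n2.a
```

Put $\rho=\lfloor1/(3\eta)\rfloor\ge2$, $k_0=2\rho$, $M=512\rho^3$ and $\beta=1/\rho$. Given a simple graph on $\nu$ vertices, let `Edge` hold $M$ copies of $(0,a,b)$ for each ordered adjacent pair. Let the other two tables hold no rows, and give each table $k_0$ empty slots. The column `c` has domain $\{0\}$ and the other columns range over the vertices. Then $N=O_\rho(\nu^2)$.

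**A clique of size $k_0$ exists.** Write its vertices into `Node`. Adding a row to `Root` then shows that $A_q^{(k_0)}(x)\ge Mk_0(k_0-1)$.

**No clique of size $\rho$ exists.** Let $d(x,y)\le k$, and consider the join results counted by $\Phi_{i,t}(y)$. If the `Edge` row of a result is not an original one, then all four of its rows are among at most $k+1$ new rows. There are at most $(k+1)^4$ such results. The number of other results depends on the table of $t$:

- For `Root`, it is at most $Mk^2(1-1/\rho)$, by Motzkin and Straus.
- For `Node`, it is at most $2Mk_1k_2\le Mk^2/2$, where $k_1$ and $k_2$ count the rows of `Root` and `Node` in $y^{-i}$.
- For `Edge`, it is zero.

By (1), $A_q^{(k)}(x)\le Mk^2(1-1/\rho)+(k+1)^4$ for every $k$.

**The gap.** For all $k\ge0$ we have $k^2e^{-\beta k}\le e^{-2}k_0^2$ and $(k+1)^4e^{-\beta k}\le e^{-2}(4\rho)^4$. Also $(k_0+1)^4\le(4\rho)^4=Mk_0^2/(8\rho)$. So both $A_q^{(k_0)}(x)$ and $e^2S^*_\beta(x)$ are at least $Mk_0^2\big(1-\frac4{8\rho}\big)$ in the first case, and at most $Mk_0^2\big(1-\frac7{8\rho}\big)$ in the second.

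The ratio of these values exceeds $1+\frac3{8\rho}>1+\eta$, so either approximation distinguishes the two cases. Since $1/\eta\le6\rho$, we can take $c=\gamma/12$. ∎

Under Gap-ETH, the exponent in Theorem 2 is therefore optimal up to a constant factor.

### 5.2 Histograms

**Theorem 5.** *There are a fixed histogram query $q$ and a constant $\eta_0>0$ such that it is NP-hard to approximate $A_q^{(k)}(x)$ within a factor $1+\eta_0$.*

*Proof.* We reduce from maximum cut in cubic graphs, which is NP-hard to approximate within some constant factor greater than 1 [1]. The query joins `Root(c)`, a public table `Edge(c,a,b)` and `Node(a)`, and counts the results grouped by `b`. Each private table is one block.

Take a cubic graph with $\nu$ vertices and maximum cut $\chi$, and put $k=\nu/2$. Build the tables as follows.

- `Edge` holds $(0,a,b)$ and $(1,a',b)$ for each edge $b=\{a,a'\}$, oriented arbitrarily. It also holds $(0,*,b_0)$ and $(1,*,b_1)$, for a new value $*$ and two new bins.
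- `Root` has one slot, with domain $\{0,1\}$, holding $0$.
- `Node` holds one copy of each vertex and $3\nu/2$ copies of $*$. It also has $k$ empty slots.

Let $d(x,y)\le k$, and let $z$ count the rows of `Node` in $y$. Switching `Root` between 0 and 1 changes the histogram in $\ell_1$ norm by

$$2z_*+\sum_{\text{edges }\{a,a'\}}|z_a-z_{a'}|\le3\nu+\chi+3k.$$

The inequality holds because the remaining original rows contribute at most $3\nu+\chi$, and each new row adds at most 3.

Equality is attained. Take a maximum cut, whose smaller side has at most $k$ vertices. Overwrite that side, and enough empty slots, with a total of $k$ copies of one vertex from the other side.

Emptying or filling the slot of `Root` changes the histogram by at most $3\nu+3k$. Changing a slot of `Node` changes it by at most 6. Hence $A_q^{(k)}(x)=9\nu/2+\chi$. Since $\chi\ge3\nu/4$, this is at most $7\chi$. A $(1+\eta)$-approximation therefore determines $\chi$ to within relative error $7\eta$. ∎

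## 6 Related Work

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [14]. They computed it exactly for triangle counts, and Karwa et al. [11] did so for star counts. The closest work on general joins is elastic sensitivity [10] and residual sensitivity [7, 8], reviewed in Section 2.1. Residual sensitivity is much cheaper than our bound, and its guarantee also covers set semantics.

Later work has concentrated on cost and on other execution models. Zhang, Liu and Yin [21] estimate join sensitivities by sampling and sketching. Wu, Dong and Hu [19] relax residual sensitivity for oblivious execution. Nguyen et al. [13] use approximate sensitivities to speed up private subgraph counting. We know of no earlier approximation scheme for the local sensitivity of general joins at arbitrary distance.

Our tools come from convex relaxation. The hierarchy is of the kind introduced by Sherali and Adams [17]. Hopkins, Kamath, Majid and Narayanan [9] use pseudo-expectations over modified datasets for private estimation, and the transfer to a neighbor in Lemma 1 has a counterpart in their work. The conditioning in Step 4 of Lemma 3 is correlation rounding [2, 15], which Yoshida and Zhou [20] applied to Sherali–Adams relaxations of dense problems. The averaging in Step 3 is the sampling argument of Diaconis and Freedman [6]. The closed form of Section 3.6 adapts the approximation schemes for polynomials on a simplex of Bomze and de Klerk [3] and of de Klerk, Laurent and Parrilo [5].

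The new step is to treat written rows and lost rows separately within one relaxation. This gives a multiplicative guarantee with no density assumption, at a level of the hierarchy that is independent of $k$, $n$ and the size of the domain.

## 7 Conclusion

For counting queries with joins under bag semantics, local sensitivity at every distance can be bounded within a factor $1+\eta$ in polynomial time, by a bound that can be smoothed with no further loss. The exponents are large, and we make no claim that the algorithms are practical.

Two quantitative gaps remain. When $k$ is comparable to the size of a table, our exponent is $O(\eta^{-2}\log(1/\eta))$, while the lower bound is $\Omega(1/\eta)$. For histograms, unless P = NP, the best polynomial-time ratio lies between a constant greater than 1 and the value 2 that Theorem 1 approaches.
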